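\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Regulated State Synchronization for Homogeneous Networks with Input Delays: A Short Proof of the Scale-Free Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the scale-free synchronization theorems of Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel, for both full- and partial-state coupling. The agents are identical, stabilizable and detectable, with poles in the closed left half plane, and each is reachable from the exosystem. Their constant input delays may differ and are at most $\bar\tau$, where $\bar\tau\omega_{\max}<\pi/2$ and $\omega_{\max}$ is the largest frequency of a pole on the imaginary axis. The proof evaluates the Riccati equation on the null vector of a supposed unstable characteristic root and lets the low-gain parameter tend to zero. It needs no analysis of the delay-free loop, no continuation in the delay, no splitting of frequencies and no gain-margin lemma.
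\end{abstract}

\section{Introduction}

A synchronization protocol for a multi-agent system (MAS) is called scale-free if it is designed from the agent model and works for every admissible graph, whatever the number of agents. Background on synchronization can be found in \cite{ren-book}, and an earlier design in which the controllers exchange their states in \cite{scardovi}.

For agents with poles in the closed left half plane, low-gain feedback tolerates delays up to a bound set by the poles on the imaginary axis. This was developed for a single system in \cite{wang-single} and for networks in \cite{wang-network}. Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel \cite{source} obtained scale-free protocols for nonuniform input delays under the condition $\bar\tau\omega_{\max}<\pi/2$; see also their journal paper \cite{journal}. Discrete-time agents are treated in \cite{discrete} and heterogeneous agents in \cite{hetero}.

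The proofs in \cite{source,discrete,hetero} follow one scheme, which in continuous time rests on \cite{wang-network}. The delay-free loop is first shown to be stable. A continuation lemma then reduces the problem to excluding roots on the stability boundary for all intermediate delays. Finally the frequencies are split at $\omega_{\max}+\theta$, for a suitable $\theta>0$. A singular value estimate handles the high frequencies, and a complex gain-margin lemma handles the low ones.

In this paper we prove Theorems 1 and 2 of \cite{source}, with the same assumptions and protocols, by a direct argument.
\begin{itemize}
\item All of the steps above are replaced by one observation (Lemma~\ref{lem:delay}). By the Riccati equation, a characteristic root $s$ with $\re s\ge0$ must satisfy $2\rho\re e^{-s\tau}<1$, where $\rho$ is the protocol gain. As the low-gain parameter vanishes, such roots can accumulate only at imaginary poles of the agent, and there the opposite strict inequality holds.
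\item The proof relies on two textbook results, the solution of the linear quadratic regulator problem and the characteristic root test for delay equations. The vanishing of the Riccati solution and the location of the graph spectrum, which \cite{source} uses without proof, are proved here in a few lines each.
\end{itemize}

The protocols and the error coordinates are those of \cite{source}. Our gain condition $2\rho\cos(\bar\tau\omega_{\max})>1$ is weaker by a factor of two than the one used there, but it already appears in \cite{discrete,hetero}. The algebra in \eqref{eq:key} below is that of the classical gain margin of the linear quadratic regulator; see \cite{safonov} and \cite[Lemma 1]{tuna}. Lemma~\ref{lem:low} is a standard fact of low-gain design \cite{lin}, and Lemma~\ref{lem:graph} uses Taussky's maximal-entry argument \cite{taussky}. What we contribute is the proof of Lemma~\ref{lem:delay}, which works at an unstable root itself and so makes the continuation scheme unnecessary.

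\subsection*{Notations and definitions}

We write $M\T$ for the transpose, $v^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean norm and its induced norm, $\otimes$ for the Kronecker product, and $\jj=\sqrt{-1}$. A matrix is Hurwitz if its eigenvalues have negative real parts. When signals $z_1,\ldots,z_N$ are given, $z$ is the column obtained by stacking them.

A weighted graph on $\{1,\ldots,N\}$ is given by weights $a_{ik}\ge0$ with $a_{ii}=0$. It has an edge from $k$ to $i$ when $a_{ik}>0$. Its Laplacian $L$ is defined by $(Lv)_i=\sum_k a_{ik}(v_i-v_k)$.

\section{Problem formulation}

The agents and the exosystem are
\begin{equation}\label{eq:agents}
\begin{aligned}
\dot x_i(t)&=Ax_i(t)+Bu_i(t-\tau_i), & y_i&=Cx_i, \qquad i=1,\ldots,N,\\
\dot x_r(t)&=Ax_r(t), & y_r&=Cx_r,
\end{aligned}
\end{equation}
with real matrices $A,B,C$, states in $\R^n$, and unknown constant delays $\tau_i\in[0,\bar\tau]$. The initial data of agents and protocols are arbitrary continuous functions on $[-\bar\tau,0]$.

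\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable, and no eigenvalue of $A$ has positive real part.
\end{assumption}

The agents in a nonempty set $\mathcal C$ measure their output relative to the exosystem. Put $\iota_i=1$ for $i\in\mathcal C$ and $\iota_i=0$ otherwise. Agent $i$ receives
\begin{equation}\label{eq:info}
\bar\zeta_i=\sum_k a_{ik}(y_i-y_k)+\iota_i(y_i-y_r),\qquad
\hat\zeta_i=\sum_k a_{ik}(\xi_i-\xi_k),
\end{equation}
where $\xi_k\in\R^n$ is generated by the protocol of agent $k$. The coupling is \emph{full-state} if $C=I$, and \emph{partial-state} for general $C$.

\begin{definition}
The set $\mathbb G^N_{\mathcal C}$ consists of the graphs on $N$ nodes in which each node belongs to $\mathcal C$ or is reached by a directed path from a node of $\mathcal C$.
\end{definition}

With $\bar L=L+\diag\{\iota_i\}$ and $\tilde x_i=x_i-x_r$, we have $\bar\zeta=(\bar L\otimes C)\tilde x$. The following is the scalable regulated state synchronization problem of \cite{source}.

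\begin{problem}\label{prob}
From $(A,B,C)$ and $\bar\tau$ alone, construct protocols
\begin{equation}\label{eq:form}
\begin{aligned}
\dot x_{c,i}&=A_{c,i}x_{c,i}+B_{c,i}u_i(t-\tau_i)+C_{c,i}\bar\zeta_i+D_{c,i}\hat\zeta_i,\\
u_i&=F_{c,i}x_{c,i},\qquad \xi_i=H_cx_{c,i},
\end{aligned}
\end{equation}
such that $x_i(t)-x_r(t)\to0$ for all $i$. This must hold for every $N$, every graph in $\mathbb G^N_{\mathcal C}$, all delays in $[0,\bar\tau]$ and all initial data.
\end{problem}

As in \cite{source}, agent $i$ knows $\iota_i$ and can use the signal $u_i(t-\tau_i)$, but it does not know $\tau_i$.

\section{Protocol Design}

We treat full-state coupling first. The partial-state case will add only one Hurwitz block to the closed loop. We use the following two textbook results.
\begin{itemize}
\item[(F1)] \cite[Chapter 3]{ks}. If $(A,B)$ is stabilizable and $\eps>0$, then
\begin{equation}\label{eq:are}
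A\T P_\eps+P_\eps A-P_\eps BB\T P_\eps+\eps I=0
\end{equation}
has a unique positive definite solution. The number $x_0\T P_\eps x_0$ is the minimum over $u$ of $\int_0^\infty(\eps\|x\|^2+\|u\|^2)\,dt$, where $\dot x=Ax+Bu$ and $x(0)=x_0$. In particular, $P_\eps$ is nondecreasing in $\eps$.
\item[(F2)] \cite[Chapter 7]{hale}. Let $\tau_1,\ldots,\tau_N\ge0$ be fixed. If the characteristic function $\det(sI-M_0-\sum_i e^{-s\tau_i}M_i)$ has no zero with $\re s\ge0$, then all solutions of $\dot z(t)=M_0z(t)+\sum_iM_iz(t-\tau_i)$ decay exponentially.
\end{itemize}

\subsection{Full-state coupling}

Let $\omega_{\max}$ be the largest $|\omega|$ such that $\jj\omega$ is an eigenvalue of $A$, with $\omega_{\max}=0$ if $A$ is Hurwitz. The protocol of \cite{source} takes $\xi_i=\chi_i$ and
\begin{equation}\label{eq:full}
\dot\chi_i=A\chi_i+Bu_i(t-\tau_i)+\bar\zeta_i-\hat\zeta_i-\iota_i\chi_i,\qquad
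u_i=-\rho B\T P_\eps\chi_i .
\end{equation}

\begin{theorem}\label{thm:full}
Let Assumption~\ref{ass} hold with $C=I$, and suppose that
\begin{equation}\label{eq:bound}
\bar\tau\omega_{\max}<\frac\pi2 .
\end{equation}
Then Problem~\ref{prob} is solvable. More precisely, for each $\rho$ with
\begin{equation}\label{eq:rho}
2\rho\cos(\bar\tau\omega_{\max})>1
\end{equation}
there is an $\eps^*\in(0,1]$, depending only on $A,B,\bar\tau,\rho$, with the following property. For all $\eps\in(0,\eps^*]$, all $N$, all graphs in $\mathbb G^N_{\mathcal C}$ and all delays in $[0,\bar\tau]$, protocol \eqref{eq:full} makes every $x_i-x_r$ decay exponentially.
\end{theorem}

The choice $\rho=2/\cos(\bar\tau\omega_{\max})$ gives $\rho>1$ and $\eps^*$ depending only on $\bar\tau$ and the agent model, which is the statement in \cite{source}.

We prove three lemmas under the hypotheses of the theorem; none of them involves $C$. The first two come from evaluating \eqref{eq:are} on a vector $v\in\mathbb C^n$:
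\begin{equation}\label{eq:form-v}
2\re(v^*P_\eps Av)=\|B\T P_\eps v\|^2-\eps\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:low}
$P_\eps\to0$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
By monotonicity, $P_\eps$ tends to a positive semidefinite matrix $P_0$, which satisfies \eqref{eq:are} and \eqref{eq:form-v} with $\eps=0$. Since $A\T P_0=P_0(BB\T P_0-A)$, the complex range of $P_0$ is invariant under $A\T$. If $P_0\ne0$, this range contains an eigenvector $w=P_0v$, say $A\T w=\lambda w$. Then \eqref{eq:form-v} reads
\[
2(\re\lambda)\,v^*P_0v=\|B\T w\|^2 .
\]
Here $\re\lambda\le0$, and $v^*P_0v>0$ because $P_0v\neq0$. Hence $\re\lambda=0$ and $B\T w=0$, which contradicts stabilizability.
\end{proof}

\begin{lemma}\label{lem:delay}
There is an $\eps^*\in(0,1]$ such that, for all $\eps\in(0,\eps^*]$ and $\tau\in[0,\bar\tau]$, the function
\[
\Delta_\tau(s)=\det\bigl(sI-A+\rho e^{-s\tau}BB\T P_\eps\bigr)
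\]
has no zero with $\re s\ge0$.
\end{lemma}

\begin{proof}
Otherwise, for each $\eps$ in a sequence tending to $0$, there are $\tau\in[0,\bar\tau]$, a number $s$ with $\re s\ge0$, and a unit vector $v$ such that
\begin{equation}\label{eq:root}
Av=sv+\rho e^{-s\tau}BB\T P_\eps v .
\end{equation}
Substituting this in \eqref{eq:form-v} gives
\begin{equation}\label{eq:key}
\bigl(1-2\rho\re e^{-s\tau}\bigr)\|B\T P_\eps v\|^2=\eps+2(\re s)\,v^*P_\eps v>0,
\end{equation}
so $2\rho\re e^{-s\tau}<1$.

Since $|e^{-s\tau}|\le1$, Lemma~\ref{lem:low} and \eqref{eq:root} give $Av-sv\to0$. In particular $s$ stays bounded, so $(s,\tau,v)$ has a limit point $(s_0,\tau_0,v_0)$. There $Av_0=s_0v_0$, $\|v_0\|=1$ and $\re s_0\ge0$, which forces $s_0=\jj\omega$ with $|\omega|\le\omega_{\max}$. By \eqref{eq:bound} and \eqref{eq:rho} we obtain the contradiction
\[
1\ge2\rho\cos(\omega\tau_0)\ge2\rho\cos(\bar\tau\omega_{\max})>1 .\qedhere
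\]
\end{proof}

\begin{lemma}\label{lem:graph}
For every graph in $\mathbb G^N_{\mathcal C}$, the matrix $M=I\otimes A-\bar L\otimes I$ is Hurwitz.
\end{lemma}

\begin{proof}
Each eigenvalue of $M$ is an eigenvalue of $A$ minus an eigenvalue of $\bar L$. It is therefore enough to exclude $\bar Lv=\lambda v$ with $v\ne0$ and $\re\lambda\le0$. Scale $v$ so that an entry of largest modulus equals $1$. At any node $i$ with $v_i=1$,
\[
\lambda=\iota_i+\sum_ka_{ik}(1-v_k),
\]
and every term on the right has nonnegative real part. Thus $\iota_i=0$, and $v_k=1$ whenever $a_{ik}>0$. Following a path from $\mathcal C$ to $i$ backwards, we reach a node of $\mathcal C$ at which $\iota=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Take $\eps^*$ from Lemma~\ref{lem:delay}, which involves only $A,B,\bar\tau,\rho$. Let $\eps\in(0,\eps^*]$ and $e=\tilde x-\chi$. The terms $\bar\zeta_i-\hat\zeta_i-\iota_i\chi_i$ stack to $(\bar L\otimes I)e$, so the closed loop is
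\begin{align}
\dot{\tilde x}_i(t)&=A\tilde x_i(t)-\rho BB\T P_\eps\bigl(\tilde x_i(t-\tau_i)-e_i(t-\tau_i)\bigr),\label{eq:xt}\\
\dot e(t)&=Me(t).\notag
\end{align}
This system is block triangular, with characteristic function $\det(sI-M)\prod_i\Delta_{\tau_i}(s)$. By Lemmas~\ref{lem:delay} and~\ref{lem:graph} it has no zero with $\re s\ge0$, and (F2) completes the proof.
\end{proof}

\begin{remark}\label{rem:windows}
The proof never moves the delay away from its actual value. It therefore applies unchanged, here and in Theorem~\ref{thm:partial}, if $[0,\bar\tau]$ is replaced by any compact set $\mathcal T\subset[0,\infty)$. Conditions \eqref{eq:bound} and \eqref{eq:rho} are then replaced by $\rho>0$ and $2\rho\cos(\omega\tau)>1$ for all $\tau\in\mathcal T$ and all imaginary eigenvalues $\jj\omega$ of $A$.
\end{remark}

\subsection{Partial-state coupling}

Choose $K$ with $A-KC$ Hurwitz. In the protocol of \cite{source}, the agents exchange $\chi_i$ and $u_i(t-\tau_i)$, and
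\begin{equation}\label{eq:partial}
\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+B\Phi_i+K(\bar\zeta_i-C\hat x_i)+\iota_iBu_i(t-\tau_i),\\
\dot\chi_i&=A\chi_i+Bu_i(t-\tau_i)+\hat x_i-\sum_ka_{ik}(\chi_i-\chi_k)-\iota_i\chi_i,\\
u_i&=-\rho B\T P_\eps\chi_i,
\end{aligned}
\end{equation}
where $\Phi_i(t)=\sum_ka_{ik}\bigl(u_i(t-\tau_i)-u_k(t-\tau_k)\bigr)$.

\begin{theorem}\label{thm:partial}
Under Assumption~\ref{ass} and \eqref{eq:bound}, Problem~\ref{prob} is solvable. More precisely, let $\rho$ satisfy \eqref{eq:rho}, and take the $\eps^*$ of Lemma~\ref{lem:delay}, which depends only on $A,B,\bar\tau,\rho$. For all $\eps\in(0,\eps^*]$, all $N$, all graphs in $\mathbb G^N_{\mathcal C}$ and all delays in $[0,\bar\tau]$, protocol \eqref{eq:partial} makes every $x_i-x_r$ decay exponentially.
\end{theorem}

\begin{proof}
Let $u^\tau$ stack the signals $u_i(t-\tau_i)$. Then
\begin{align*}
\dot{\tilde x}&=(I\otimes A)\tilde x+(I\otimes B)u^\tau,\\
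\dot{\hat x}&=\bigl(I\otimes(A-KC)\bigr)\hat x+(\bar L\otimes B)u^\tau+(\bar L\otimes KC)\tilde x,\\
\dot\chi&=M\chi+(I\otimes B)u^\tau+\hat x .
\end{align*}
In the variables $e=\tilde x-\chi$ and $\bar e=(\bar L\otimes I)\tilde x-\hat x$ the input cancels, and the closed loop consists of \eqref{eq:xt} and
\[
\dot e=Me+\bar e,\qquad \dot{\bar e}=\bigl(I\otimes(A-KC)\bigr)\bar e .
\]
Its characteristic function is $\det(sI-A+KC)^N\det(sI-M)\prod_i\Delta_{\tau_i}(s)$, which has no zero with $\re s\ge0$. Now apply (F2). The next remark realizes the protocol in the form \eqref{eq:form}.
\end{proof}

\begin{remark}
In \cite{source}, the exchanged inputs are counted as part of the additional information. If \eqref{eq:form} is read literally, they can be removed by splitting the observer into two filters, in the manner of \cite{kreisselmeier}. Keep $u_i=-\rho B\T P_\eps\chi_i$, exchange only $\xi_i=\chi_i-w_i$, and let
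\begin{gather*}
\dot w_i=(A-KC)w_i+Bu_i(t-\tau_i),\qquad \dot p_i=(A-KC)p_i+K\bar\zeta_i,\\
\dot\chi_i=A\chi_i+Bu_i(t-\tau_i)+p_i-\hat\zeta_i-\iota_i\xi_i .
\end{gather*}
This has the form \eqref{eq:form}, and $\chi$ and $\hat x=p+(\bar L\otimes I)w$ satisfy \eqref{eq:partial}.
\end{remark}

\section{Implementation and Example}

This section is not needed for the proofs above.

\subsection{Implementation}

The proof of Lemma~\ref{lem:delay} also gives a test for $\eps^*$. Define
\[
S=\Bigl\{s:\ \re s\ge0,\ \min_{0\le\tau\le\bar\tau}2\rho\re e^{-s\tau}\le1\Bigr\},\qquad
\mu=\inf_{s\in S}\sigma_{\min}(sI-A),
\]
where $\sigma_{\min}$ is the smallest singular value and $\mu=\infty$ if $S$ is empty. The set $S$ is closed, and by \eqref{eq:bound} and \eqref{eq:rho} it contains no eigenvalue of $A$. Since also $\sigma_{\min}(sI-A)\ge|s|-\|A\|$, we have $\mu>0$. A zero of $\Delta_\tau$ with $\re s\ge0$ lies in $S$ by \eqref{eq:key}, and then \eqref{eq:root} gives $\mu\le\rho\|B\|^2\|P_\eps\|$. By monotonicity of $P_\eps$, any $\eps^*\in(0,1]$ with $\rho\|B\|^2\|P_{\eps^*}\|<\mu$ is therefore admissible.

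\subsection{Example}

Take $A=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $B=C=I$, so that $\omega_{\max}=1$ and $P_\eps=\sqrt\eps\,I$. With $g=\rho\sqrt\eps$ we have $\Delta_\tau(s)=(s+ge^{-s\tau})^2+1$. For fixed $\tau$ and small $g$, the implicit function theorem gives a zero
\[
s=\jj-ge^{-\jj\tau}-g^2\tau e^{-2\jj\tau}+O(g^3).
\]
If $\cos\tau\le0$, its real part is positive for all small $g>0$. The case $\tau=\pi/2$ shows that the strict inequality \eqref{eq:bound} cannot be relaxed for protocol \eqref{eq:full} with small $\eps$. On the other hand, by Remark~\ref{rem:windows}, the same protocol with $\rho=1$ and small $\eps$ synchronizes every network in $\mathbb G^N_{\mathcal C}$ whose delays lie in $[0,\pi/4]\cup[7\pi/4,9\pi/4]$.

\end{document}
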